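# A Short Proof of Phase-Error Invariance and the Rank Condition in Multichannel Autofocus

Claude

*Autonomous unpublished manuscript*

***Abstract*—We simplify the analysis of the MultiChannel Autofocus (MCA) algorithm of Morrison, Do, and Munson. As in their analysis, all image columns undergo the same allpass circular blur, with no additive noise. Their first main result is that the restored magnitude is independent of the phase error when the smallest singular value of the MCA matrix is simple. Their second is that an $M$-row image with $R$ known zero rows must have rank at least $(M-1)/R$ for the MCA equation to determine the filter up to scale. We prove both in full from two facts about images: defocusing does not change the set of candidate restorations, and filtering does not enlarge the row space. The first argument also covers repeated singular values. For consecutive zero rows, a point-scatterer example shows that the rank bound is attained.**

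***Index Terms*—Allpass filters, identifiability, multichannel autofocus, row space, synthetic aperture radar.**

## I. INTRODUCTION

A synthetic aperture radar (SAR) image loses focus when its Fourier data carry unknown phase errors. If the error depends only on the cross-range frequency, the focused image $g\in\mathbb C^{M\times N}$ and the observed image $\tilde g$ satisfy

$$\tilde g=b\circledast g. \tag{1}$$

Here $\circledast$ is circular convolution along each column, and $b$ is *allpass*: every entry of its discrete Fourier transform (DFT) has modulus one. MultiChannel Autofocus (MCA) [1], [2] refocuses $\tilde g$ with the unit-norm filter that leaves the least energy in a region known to be dark.

The theory of MCA in [1] consists of three propositions. The first two establish that the restoration is independent of the phase error, provided that a smallest singular value is simple. The third gives a necessary rank condition for uniqueness when the dark region consists of zero rows. Their proofs work with two explicit block forms of the MCA matrix and with a pair of singular value decompositions (SVDs).

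Liu, Wiesel, and Munson later placed MCA within a bilinear model [3] and studied a semidefinite relaxation [4]. Counts of equations against unknowns also occur in blind calibration, in the work of Balzano and Nowak [5] and of Li, Lee, and Bresler [6, Prop. 3.5]. In our notation, the latter gives the necessary condition $N\ge (M-1)/R$ for signals in a subspace of codimension $R$. A converse for generic subspaces and signals is proved in [7].

In this paper, we prove all three propositions of [1] by examining the images that MCA can output. The underlying principles, unitarity of the blur and a dimension count, are those of [1]. The simplification is to apply them directly to images, so that neither block form has to be derived and no singular vectors have to be matched. No result of [1]–[7] is used.

Section II gives the definitions. Section III contains the proofs and compares them with the original ones. Section IV, on which the proofs do not depend, treats sharpness of the rank condition.

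## II. PROBLEM SETUP

### A. Notation

Row and filter indices are taken modulo $M$, and $e_p\in\mathbb C^M$ is the unit impulse at $p$. For an image $x$, we write $x[m,:]$ for row $m$, and $x_\Omega$ for the vector of its values on a pixel set $\Omega$. A filter $f\in\mathbb C^M$ acts by

$$(f\circledast x)[m,:]=\sum_{p=0}^{M-1}f[m-p]\,x[p,:]. \tag{2}$$

The circulant matrix $C\{b\}$ represents the map $f\mapsto f\circledast b$. The *true correction filter* $f^\star$ is the filter whose DFT is the entrywise reciprocal of that of $b$, so that $f^\star\circledast\tilde g=g$.

### B. Problem Description

Fix a nonempty set $\Omega$ of low-return pixels. The *MCA matrix* of an image $x$ is defined by

$$\Phi_\Omega(x)f=(f\circledast x)_\Omega. \tag{3}$$

An *MCA filter* for $x$ is a minimizer of $\|\Phi_\Omega(x)f\|_2$ subject to $\|f\|_2=1$, and $f\circledast x$ is then an *MCA restoration* [1, eq. (20)]. In other words, the restorations are the members of the *candidate set*

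$$K(x)=\{f\circledast x:\ \|f\|_2=1\} \tag{4}$$

that have the least energy on $\Omega$.

To connect this with the wording of [1], recall that the unit vectors minimizing $\|\Phi f\|_2$ are the unit eigenvectors of $\Phi^H\Phi$ for its least eigenvalue. These are the right singular vectors for the smallest of the $M$ singular values of $\Phi$, zeros included. That singular value is therefore simple ("distinct" in [1]) exactly when the MCA filter is unique up to a factor of modulus one.

When $g_\Omega=0$, the filter is found from the *MCA equation*

$$\Phi_\Omega(\tilde g)f=0. \tag{5}$$

As in [1], its solution is *unique* if the solution space is one-dimensional, and is moreover *correct* if that space is spanned by $f^\star$.

## III. PERFORMANCE ANALYSIS

Propositions 1–3 are numbered as their counterparts in [1]. Throughout, $\tilde g$ is given by (1) with $b$ allpass.

### A. General Low-Return Regions

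Put $U=C\{b\}$. This map multiplies each DFT coefficient by a number of modulus one, so it is unitary by Parseval's identity. Since convolution is associative,

$$f\circledast\tilde g=(Uf)\circledast g\qquad\text{for all } f\in\mathbb C^M. \tag{6}$$

**Proposition 1 (Invariance of singular values):** For every $g$ and $\Omega$, we have $\Phi_\Omega(\tilde g)=\Phi_\Omega(g)C\{b\}$, and the two MCA matrices have the same singular values.

*Proof:* Restrict (6) to $\Omega$. A unitary factor does not change singular values. ∎

**Proposition 2 (Invariance of restorations):** For every $g$ and $\Omega$, the images $g$ and $\tilde g$ have the same set of MCA restorations. If the smallest singular value of either MCA matrix is simple, then any restoration of $\tilde g$ equals any restoration of $g$ up to a constant of modulus one. In that case their magnitudes agree at every pixel.

*Proof:* Since $U$ maps the unit sphere onto itself, (6) gives $K(\tilde g)=K(g)$. The members of least energy on $\Omega$ are therefore the same. Under the additional hypothesis, one of the two images has a single MCA filter up to a unimodular factor, so these members are unimodular multiples of one image. ∎

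The equality $K(\tilde g)=K(g)$ does not involve the selection rule. The set of optimal restorations thus remains independent of the phase error if the energy on $\Omega$ is replaced by any other function of the restored image, such as that energy plus an entropy penalty.

### B. Special Case: Zero Rows

Now let $\Omega$ consist of $R\ge1$ complete rows, in arbitrary positions. Let $g'$ be the matrix formed by the other $L=M-R$ rows of $g$.

**Proposition 3 (Rank condition):** Suppose that $g_\Omega=0$. The solution space of (5) contains $f^\star$ and has dimension at least $M-R\operatorname{rank}(g')$. Hence, if the solution is unique, it is correct and

$$\operatorname{rank}(g')\ge\frac{M-1}{R}. \tag{7}$$

*Proof:* The filter $f^\star\ne0$ solves (5) because $f^\star\circledast\tilde g=g$. Let $W$ be the row space of $g$, which has dimension $\operatorname{rank}(g')$. By (2), every row of $f\circledast(b\circledast g)$ lies in $W$. Thus $f\mapsto(f\circledast\tilde g)_\Omega$ is a linear map from $\mathbb C^M$ into $W^R$, and its kernel has dimension at least $M-R\dim W$. ∎

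The dimension count uses neither the allpass property nor the vanishing of the rows, if it is stated with $\operatorname{rank}(g)$. For any kernel and any image with $R\operatorname{rank}(g)<M-1$, the MCA matrix for $R$ rows has at least two zero singular values.

### C. Comparison With the Original Proofs

The proofs in [1] are elementary as well, so the gain lies in the steps removed. The table lists them, with the middle column using the equation numbers of [1].

| Result | Steps in [1] | Steps here |
|---|---|---|
| Proposition 1 | Write the basis matrix as a stack of $N$ circulants, factor each block, and compare Gram matrices: (22)–(24). | Restrict the associative law to $\Omega$. |
| Proposition 2 | Apply Proposition 1, equate two SVDs, match their last singular vectors, and invert that relation: (26)–(28). Then commute circulants. | Observe that the candidate sets coincide. |
| Proposition 3 | Transpose the image, flip the filter, and build a second MCA matrix from $R$ shifted blocks: (30)–(35). Compute and add the block ranks, and use Propositions 1 and 2 to pass between $g$ and $\tilde g$. | Apply rank–nullity to a map $\mathbb C^M\to W^R$. |

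Here, none of the three proofs relies on either of the other two.

## IV. SHARPNESS OF THE RANK CONDITION

Since $\operatorname{rank}(g')\le\min(L,N)$, condition (7) implies $R\min(L,N)\ge M-1$. This is the design rule [1, eq. (38)] with its denominator cleared. For $R,L\ge1$ we always have $RL\ge R+L-1=M-1$, so the rule reduces to

$$RN\ge M-1. \tag{8}$$

In the antenna-pattern application of [1], the dark rows lie at the top and bottom of the image, and so are consecutive modulo $M$. In this case (8) is also sufficient for almost every image.

We claim no novelty for this fact. After deleting a zero column and reordering, $\Phi_\Omega(g)$ is a generalized Sylvester matrix, whose generic rank is familiar from multichannel deconvolution [8], [9]. The verification below adapts the covering by shifts in [7, Sec. 3.2]. That construction uses consecutive impulses and spaced zero rows, and we interchange the two roles.

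**Proposition 4 (Sharpness for consecutive rows):** Let $\Omega$ consist of $R$ cyclically consecutive rows, where $1\le R\le M-1$, and assume (8). Among images with $g_\Omega=0$, almost every $g'\in\mathbb C^{L\times N}$ gives a unique and correct solution of (5) for all allpass $b$. The same holds for some $g'$ of rank exactly $\lceil (M-1)/R\rceil$.

*Proof:* Cyclic shifts commute with convolution, so we may take the zero rows to be $0,\dots,R-1$. For $n=0,\dots,N-1$, let column $n$ of $g$ be $e_{p_n}$, where

$$p_n=\min\{(n+1)R,\ M-1\}.$$

This image vanishes on $\Omega$. By (8), we have $p_{N-1}=M-1$, and the rank of the image is $\lceil (M-1)/R\rceil$.

The equation $\Phi_\Omega(g)f=0$ says that $f[l-p_n]=0$ for all $n$ and all $0\le l<R$. The $p_n$ run from $R$ to $M-1$ in steps of at most $R$, so the integers $p_n-l$ cover exactly $1,\dots,M-1$. The solutions are therefore the multiples of $e_0$, and $\Phi_\Omega(g)$ has rank $M-1$.

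It follows that some minor of order $M-1$ of $\Phi_\Omega(g)$ is a nonzero polynomial in the entries of $g'$, and hence is nonzero almost everywhere. Wherever it is nonzero, including at the example, Proposition 1 gives $\operatorname{rank}\Phi_\Omega(\tilde g)\ge M-1$ for all allpass $b$. The solution space of (5) is then spanned by $f^\star$. ∎

Some restriction on the positions of the rows is needed. If the set of zero rows is invariant under a cyclic shift by $h\ne0$, then both $e_0$ and $e_h$ lie in the kernel of $\Phi_\Omega(g)$, and uniqueness fails for every $N$.

## V. CONCLUSION

We have proved the three propositions of Morrison, Do, and Munson under their original hypotheses. Phase-error invariance holds because an allpass blur leaves the set of candidate restorations unchanged. The rank condition holds because each zero row imposes at most $\operatorname{rank}(g')$ independent conditions on the filter. Stated as an equality of sets of restorations, the invariance needs no assumption on the singular values.
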